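# Hypothesis Spaces for Meta Learning: Universality and the Limits of Gaussian Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical analyses of meta learning let the meta learner choose a hypothesis space, usually through a shared representation, and solve each new task by empirical risk minimization (ERM). Information-theoretic analyses, such as the evaluated conditional mutual information (e-CMI) bounds of Hellström and Durisi (2022), let it choose an arbitrary learning algorithm. We show that the two models have essentially the same power, while the two methods of analysis do not. Given any algorithm that attains loss $L$ from $m$ examples, we construct a hypothesis space over which *every* empirical risk minimizer on $n$ examples has loss $L+O\big(\sqrt{Lm/n}+(m+\log n)/n\big)$, provided that inputs rarely repeat. The last term is optimal. For distribution-free realizable learning, the condition on the inputs can be dropped at the cost of a slower rate. In particular, every partial concept class of finite VC dimension is learned by all empirical risk minimizers over a random, data-independent space, although fixed spaces are known to fail. Gaussian complexity cannot explain these guarantees. There are environments in which the e-CMI bound for ERM is $O(\log n/n)$, while approximation error plus Gaussian complexity exceeds a constant for every representation and every class of task-specific functions.

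## 1 Introduction

A meta learner uses data from earlier tasks to prepare a base learner for a new task from the same environment. There are two common models of what it passes on. In the first, it passes on a hypothesis space, and the base learner minimizes the training loss over that space. In the second, it passes on a learning algorithm, which may process the new examples in any way.

The second model appears much richer. An arbitrary algorithm can recognize a task from relations among its inputs, whereas an empirical risk minimizer only counts the mistakes of predictors that were fixed in advance. Any attempt to unify the two theories therefore raises two questions:

1. Is anything lost by learning only a hypothesis space?
2. Is anything lost by analyzing that space through its complexity?

We show that the first loss is small and that the second can be arbitrarily large.

**Learning a hypothesis space.** The first model is due to Baxter [1]. Its main instance is representation learning, where the space is $\mathcal F\circ h$ for a learned representation $h$ and a class $\mathcal F$ of task-specific functions. In [2, 3], the loss on a new task is controlled by the approximation error of $\mathcal F\circ h$ and its Gaussian complexity. Bounds based on combinatorial dimensions are developed in [4]. These works compare the learned space with the best member of a given family. They do not compare it with the best learning algorithm for the environment.

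**Learning an algorithm.** Information-theoretic bounds apply to arbitrary base learners [6, 7], and the PAC-Bayesian framework of [9] treats the algorithm itself as the object to be learned. Hellström and Durisi [5] used the e-CMI of [8] to derive bounds of the classical type for representation learning. They closed by asking how e-CMI is related to Gaussian complexity. The closest universality result that we know of is that of Finn and Levine [10]. It shows that gradient descent on a suitably initialized deep network can approximate any learning algorithm. There, the computation is carried by a prescribed update rule. A hypothesis space prescribes no update rule and no preference among its members.

**The reach of ERM.** Existing results suggest that hypothesis spaces are a weak model. Some learnable multiclass problems admit no proper learner [11]. Alon, Hanneke, Holzman, and Moran [12] found a partial concept class of VC dimension one such that, over any fixed space of total functions, some empirical risk minimizer fails to learn it. They asked for general principles that complement ERM. Asilis et al. [13] obtained a universal rule for multiclass learning by letting a regularizer see the test point and the unlabeled sample. The test point alone is not enough [14]. Random hypothesis spaces appear in [16, 17], where they are useful because they are small. The spaces in this paper are necessarily large.

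**Contributions.** In Theorem 1, we convert any base learner into a hypothesis space over which all empirical risk minimizers perform almost as well. The conversion uses no additional tasks and allows label noise. In Theorem 2, we obtain a distribution-free version for realizable problems, which restores the ERM principle for partial concept classes and multiclass classes. In Theorem 3, we show that $(m+\log n)/n$ is the exact order of the price when the given learner is nearly perfect. Finally, in Section 4, we determine the worst-case price of an analysis by Gaussian complexity. It grows with the size of the input space, and this yields an unbounded separation from e-CMI.

## 2 Problem Setup and Notation

The input space $\mathcal X$ is countable and the label set $\mathcal Y$ is finite, with $|\mathcal Y|\ge2$. Logarithms are natural, $n\ge2$, and $C$ denotes an absolute constant. In particular, $C$ does not depend on $\mathcal X$ or $\mathcal Y$.

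An *environment* is a distribution over tasks. A task $\tau$ has a distribution $D_\tau$ over examples $z=(x,y)$, and the loss of a predictor $g$ is $L_\tau(g)=D_\tau\{g(x)\ne y\}$. The *collision probability* $\rho(\tau)$ is the probability that two independent examples from $\tau$ have the same input.

An *$m$-shot base learner* $A$ is a possibly randomized map from $m$ examples to a predictor. Its expected loss, when trained and tested on independent examples from $\tau$, is $L_m(A,\tau)$. A *meta learner* maps data from earlier tasks to a base learner. Its *meta-population loss* is the expectation of $L_m(A,\tau)$ over its output $A$ and a new task $\tau$.

A *hypothesis space* is a nonempty set $\mathcal G\subseteq\mathcal Y^{\mathcal X}$. Let $\mathrm{ERM}(\mathcal G,\mathbf z)$ be the set of its members that make the fewest mistakes on the sample $\mathbf z$. We judge a space by its worst minimizer:
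$$
R_n(\mathcal G,\tau)=\mathbb E_{\mathbf z\sim D_\tau^n}\Big[\sup_{g\in \mathrm{ERM}(\mathcal G,\mathbf z)}L_\tau(g)\Big].
$$
The supremum is essential. If we could choose how ties are broken, we could take $\mathcal G=\mathcal Y^{\mathcal X}$ and hide any interpolating algorithm in that choice. We write $L_m(A)$, $R_n(\mathcal G)$, and $\rho$ for the averages over $\tau$.

Every countable space has the form $\mathcal F\circ h$: take $h(x)=(g(x))_{g\in\mathcal G}$ and let $\mathcal F$ consist of the coordinate projections. Our upper bounds are therefore also statements about representation learning.

Finally, we define the two kinds of bounds that we compare. For $\mathcal Y=\{\pm1\}$, extend the loss to $g:\mathcal X\to[-1,1]$ by $L_\tau(g)=\mathbb E[1-yg(x)]/2$. The *Gaussian bound* of $\mathcal G\subseteq[-1,1]^{\mathcal X}$ is
$$
\mathsf G_n(\mathcal G)=\mathbb E_\tau\inf_{g\in\mathcal G}L_\tau(g)+\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\xi_i\,g(x_i).
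$$
Here, the $x_i$ are drawn from a single random task and the $\xi_i$ are independent standard Gaussians. Up to constants, this is what a Gaussian complexity analysis gives when both terms are evaluated exactly under the true distributions.

For e-CMI, draw a supersample $Z$ of $n$ pairs of examples from a random task. Independent fair bits $S_1,\dots,S_n$ select one training example from each pair. Let $\lambda_j\in\{0,1\}^2$ be the losses of the trained predictor on pair $j$, and set $I=\frac1n\sum_jI(\lambda_j;S_j\mid Z)$. Consider a fixed base learner with expected training loss $\widehat L$ and population loss $L$. The environment-level term in the two-step bound of [5, Thm. 3] then vanishes, and the bound reads
$$
\mathrm{kl}\big(\widehat L\,\big\|\,(\widehat L+L)/2\big)\le I,
$$
where $\mathrm{kl}$ is the binary KL divergence. Since $\mathrm{kl}(p\|q)\ge(q-p)^2/(2q)$ for $q\ge p$, it follows that
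$$
L\le 3\widehat L+4I. \tag{1}
$$
We call the right-hand side the *e-CMI bound*. We use no other result from [5].

## 3 Hypothesis Spaces That Simulate Any Base Learner

Both upper bounds rest on one construction. Its parameters are a rate $\theta\in(0,1/4]$ and positive integers $K$, $c$, and $t$. It also uses a *decoder*, which assigns a predictor $\phi_J$ to every finite set $J$ of examples.

Independently for each input $x$, draw a uniform *default label* $r(x)$ and, independently of it, a region. The input joins the *message region* with probability $\theta|\mathcal Y|/(|\mathcal Y|-1)\le2\theta$. It joins the *reserve region* with the same probability, and otherwise it joins the *main region*. Call an example $(x,y)$ *marked* if $y\ne r(x)$. Thus, any fixed example is marked and in the message region with probability exactly $\theta$, and likewise for the reserve region.

For a predictor $g$, let $J(g)$ and $J_0(g)$ be the sets of marked pairs $(x,g(x))$ in the message and reserve regions, respectively. The space $\mathcal G$ consists of all $g$ such that
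$$
|J_0(g)|+\frac{|J(g)|}{c}\le K
\quad\text{and}\quad
g\text{ differs from }\phi_{J(g)}\text{ on at most }t\text{ inputs of the main region.} \tag{2}
$$

The idea is easiest to see for $c=2$. The reserve region holds more marked training examples than the budget $K$ can fit, so each unit of budget is worth one mistake. Writing a true training example into the message $J(g)$ saves one mistake and costs half a unit. Writing anything else costs the same and saves nothing. The $t$ corrections ensure that a false message cannot improve the fit on the main region.

Every minimizer must therefore spell out a random subsample of its own training set, up to one error. The decoder runs the given learner on this message. To tolerate the remaining error, it uses subsampled voting, a known defense against data poisoning [18]. All proofs are given in Appendix A.

### 3.1 Bounds for Diffuse Inputs

**Theorem 1 (Simulation by a hypothesis space).** *Let $A$ be an $m$-shot base learner and let $K\ge4m$ be an integer. There is a random hypothesis space $\mathcal G$, whose law depends only on $A$, $K$, and $n$, such that for every task $\tau$,*
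$$
\mathbb E\,R_n(\mathcal G,\tau)\le\Big(1+\frac{4m}{K}\Big)L_m(A,\tau)+\frac{6K}{n}+3e^{-K/18}+2n\sqrt{\rho(\tau)} .
$$

No assumption is made on the labels or on $A$. The space is drawn before the task and its data. For a given environment, some fixed realization of $\mathcal G$ satisfies the bound averaged over tasks.

The last term can be made arbitrarily small for atomless inputs in $\mathbb R^p$. In that case, make the random choices once per cell of a grid rather than once per input. The same proof applies with $\rho$ equal to the probability that two inputs share a cell, which tends to zero as the grid is refined.

Applying Theorem 1 to the output of a meta learner answers the first question of the introduction.

**Corollary 1.** *Suppose that a meta learner outputs $m$-shot base learners and has meta-population loss at most $L$. Then there is a meta learner that uses the same meta-training data and outputs a hypothesis space $\mathcal G$ with*
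$$
\mathbb E\,R_n(\mathcal G)\le L+10\sqrt{\frac{Lm}{n}}+C\,\frac{m+\log n}{n}+2n\sqrt\rho .
$$

For diffuse inputs, this has the form of the optimistic bound for a class with VC dimension $m$ and approximation error $L$. Moreover, any guarantee on the number of tasks needed to learn an algorithm carries over unchanged to learning a hypothesis space.

### 3.2 Distribution-free Bounds

Repeated inputs distort the value of the budget and make unused corrections harmful. Both effects can be controlled in the realizable setting.

Let $A$ be a deterministic map from finite sets of examples to predictors, and let $d\ge1$. We call a task *$d$-admissible* for $A$ if its labels are a function of its inputs and every finite subset $T$ of its support satisfies
$$
\big|\{z\in T:\ A(T\setminus\{z\})\text{ errs on }z\}\big|\le d. \tag{3}
$$

**Theorem 2 (Distribution-free simulation).** *There is a random hypothesis space $\mathcal G$, whose law depends only on $A$, $d$, and $n$, such that for every $d$-admissible task $\tau$,*
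$$
\mathbb E\,R_n(\mathcal G,\tau)\le C\,(d/n)^{1/3}\log^2 n .
$$

The one-inclusion predictor satisfies (3) on all sets realizable by a binary class of VC dimension $d$ [19]. This remains true for partial concept classes, whose members may be undefined on some inputs [12]. For multiclass classes, (3) holds with $d$ of the order of the Daniely–Shalev-Shwartz (DS) dimension [20]. We obtain the following.

**Corollary 2.** *Consider a partial concept class of VC dimension at most $d$, or a multiclass class of DS dimension at most $d$. For every $n$, there is a data-independent random space $\mathcal G$ of total functions such that $\mathbb E\,R_n(\mathcal G,\tau)\le C(d/n)^{1/3}\log^2n$ for all realizable tasks $\tau$.*

This applies to the class for which [12] rules out ERM over every fixed space. Thus, that impossibility result disappears once the space may be random and may depend on the sample size.

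### 3.3 Tightness

**Theorem 3 (Lower bound).** *Let $1\le m\le n$ and $\eta>0$. There is an environment with finitely many inputs, noiseless binary labels, and $\rho\le\eta$, in which some $m$-shot learner has $L_m(A)\le\eta$, while every hypothesis space satisfies*
$$
R_n(\mathcal G)\ge\frac{m+\log n}{60\,n}.
$$

Together with Corollary 1, this shows that the worst-case price of replacing a nearly perfect $m$-shot learner by a hypothesis space is $\Theta((m+\log n)/n)$ for diffuse inputs. The lower bound holds even if the environment is known, so additional tasks cannot reduce it.

## 4 Expressiveness of e-CMI and Gaussian Complexity

One might expect Corollary 1 to reflect the existence of a good space with Gaussian complexity about $\sqrt{m/n}$. In general, no such space exists.

**Theorem 4 (Price of Gaussian complexity).** *Let $\mathcal Y=\{\pm1\}$.*

*(i) For every environment on a finite input space and every $m$-shot learner $A$, some space satisfies*
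$$
\mathsf G_n(\mathcal G)\le L_m(A)+\sqrt{2m\log(2|\mathcal X|)/n}.
$$

*(ii) For integers $m,s\ge1$, let $q=2^s$ and $k=ms$. There is an environment with $|\mathcal X|=2q^2k$ and $\rho\le1/(2k)$, and an $m$-shot learner with $L_m(A)\le m^2/q$, such that for all $n$ and all nonempty $\mathcal G\subseteq[-1,1]^{\mathcal X}$,*
$$
\mathsf G_n(\mathcal G)\ge\frac16\sqrt{\frac{k}{k+n}} .
$$

When $q\ge m$, we have $k\ge\frac m5\log_2|\mathcal X|$, so the two parts match. A Gaussian complexity analysis needs $\Theta(m\log|\mathcal X|)$ examples in the worst case. For diffuse inputs, ERM over a suitable space needs only $O(m)$ to reach the same constant excess loss.

Surrogate losses do not help. Suppose that $\ell(\hat y,y)\ge\mathbf 1\{\hat yy\le0\}$ and that $\ell$ is $\Lambda$-Lipschitz in $\hat y$. The function $1-2\min\{1,\ell(g,+1)\}$ has loss at most the $\ell$-loss of $g$, and this transformation multiplies the Gaussian complexity by at most $2\Lambda$. Part (ii) applies to the transformed class.

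The environment in (ii) uses polynomial secret sharing [21]. Related obstructions are known for the VC dimension of total classes that extend a partial class [12, 15], and for uniform convergence over the outputs of a particular algorithm [24]. Here, the lower bound covers all spaces, allows approximation error, and measures complexity under each task's own input distribution.

We can now separate the two frameworks.

**Corollary 3.** *For every $n$, there are an environment and a space $\mathcal G=\mathcal F\circ h$ with the following properties. Every ERM rule over $\mathcal G$ has population loss and e-CMI bound at most $C\log n/n$. In contrast, $\mathsf G_n(\mathcal F'\circ h')\ge1/10$ for every representation $h'$ and every class $\mathcal F'$ of $[-1,1]$-valued functions.*

The e-CMI part relies on the fact that loss-based information measures are small when the binary loss is small, a phenomenon identified for interpolating learners in [22, 23]. Corollary 3 settles one direction of the question in [5]. A small e-CMI bound need not be matched by any Gaussian bound, even when the base learner is ERM and the representation may be redesigned freely.

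## 5 Conclusions

We showed that, for diffuse inputs, learning a hypothesis space is essentially as powerful as learning an algorithm, and we found the exact order of the price for nearly perfect learners. The same construction restores ERM as a learning principle for realizable partial and multiclass problems. These guarantees lie beyond the reach of Gaussian complexity, whereas e-CMI captures them in the low-loss regime.

Several limitations remain. We have not shown that the term $\sqrt{Lm/n}$ in Corollary 1 or the exponent $1/3$ in Theorem 2 is necessary. Tasks with both noisy labels and frequently repeated inputs are not covered. Finally, the results are statistical: the spaces are very large, the minimizers are exact, and we make no claim of computational efficiency.

## A Proofs

We first prove two lemmas and then the upper bounds of Section 3. The results of Section 4 come next, since their environment is reused in the proof of Theorem 3.

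**Notation summary.** For a training sample, $V$ and $V_0$ are the sets of distinct marked training examples in the message and reserve regions, respectively. The multiplicity of an example $z$ in the sample is $w(z)$. A *$p$-subset* of a finite set contains each element independently with probability $p$. The symmetric difference is denoted by $\triangle$.

### A.1 Useful Lemmas

**Lemma 1 (Minimizers reveal a subsample).** *Consider the space (2) and a sample in which no input has two different labels. Let $K'=K-\lceil|V|/c\rceil$. Assume that*

*(a) $|V_0|\ge K$;*

*(b) $K'\ge0$, and at most $K'$ elements of $V_0$ have multiplicity above $c/2$;*

*(c) $\phi_V$ errs on at most $t$ distinct training examples in the main region.*

*Then some member of $\mathcal G$ makes no training mistakes in the main region, and every empirical risk minimizer $g$ satisfies $|J(g)\triangle V|<c$.*

*Proof.* Let $w_1\ge w_2\ge\dots\ge1$ be the multiplicities of the elements of $V_0$. Define $g^*$ as follows. Its message is $J(g^*)=V$, and $J_0(g^*)$ consists of the $K'$ most frequent elements of $V_0$. On the main region, it equals $\phi_V$ with the training mistakes corrected. By (a)–(c), $g^*\in\mathcal G$. It errs only in the reserve region, where it makes $\sum_{i>K'}w_i$ mistakes.

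Let $g$ be a minimizer, and put
$$
u=|V\setminus J(g)|,\qquad v=|J(g)\setminus V|,\qquad K''=K-\lceil|J(g)|/c\rceil .
$$
The predictor $g$ errs on all of $V\setminus J(g)$ and all of $V_0\setminus J_0(g)$. Moreover, $|J_0(g)|\le K''$ by (2). Comparing $g$ with $g^*$ gives
$$
u+\sum_{i>K''}w_i\le\sum_{i>K'}w_i .
$$
If $K''<K'$, the left-hand side would exceed the right-hand side by at least $w_{K'}\ge1$. This term exists because $K'\le K\le|V_0|$. Hence $K''\ge K'$, and (b) yields
$$
2u\le2\sum_{K'<i\le K''}w_i\le c\,(K''-K')=c\big(\lceil|V|/c\rceil-\lceil|J(g)|/c\rceil\big)<u-v+c .
$$
Thus $u+v<c$. ∎

**Lemma 2 (Training on a random subset).** *Let $P$ be a finite subset of the support of a $d$-admissible task, and let $T$ be a $p$-subset of $P$. Then*
$$
\sum_{z\in P}\Pr\big[A(T\setminus\{z\})\text{ errs on }z\big]\le d/p .
$$
*In particular, $A(T)$ makes at most $d/p$ mistakes on $P\setminus T$ in expectation.*

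*Proof.* The event in the term for $z$ is independent of $\{z\in T\}$. Therefore, $p$ times the sum is the expectation of the left-hand side of (3). ∎

### A.2 Proofs for Section 3.1

*Proof of Theorem 1.* If $6K>n$, the bound is trivial. Otherwise, take $\theta=3K/(2n)$, $c=2$, and $t=n$, and let $\gamma=m/K\le1/4$.

*The decoder.* For $|J|\ge m$, let $p_J(y\mid x)$ be the probability that $A$ predicts $y$ at $x$ when trained on a uniformly random ordered $m$-tuple of distinct elements of $J$. As part of the draw of $\mathcal G$, generate independent standard exponential variables $E_{x,y}$. Set
$$
\phi_J(x)\in\arg\max_{y}\ \frac{p_J(y\mid x)-\gamma}{E_{x,y}} .
$$
This is the usual exponential-race sampler with shifted weights. For $|J|<m$, let $\phi_J$ be a fixed constant predictor.

*The good event.* Let $\mathcal E$ be the event that the $n$ training inputs are distinct, that $K\le|V|\le2K$, and that $|V_0|\ge K$. Given a sample with distinct inputs, $|V|$ and $|V_0|$ are binomial with mean $3K/2$. By Chernoff's bound,
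$$
\Pr[\mathcal E^c]\le n^2\rho(\tau)/2+3e^{-K/18}.
$$
On $\mathcal E$, Lemma 1 applies, so every minimizer satisfies $|J(g)\triangle V|\le1$.

Suppose that $J$ and $V$ differ in one element. A random $m$-tuple from the larger set contains that element with probability at most $m/K$. Conditionally on avoiding it, the tuple is uniform over the tuples of the smaller set. Hence, on $\mathcal E$,
$$
|p_J(y\mid x)-p_V(y\mid x)|\le\gamma\quad\text{for all }x,y\text{ whenever }|J\triangle V|\le1. \tag{4}
$$

*Errors of the decoder.* Let $(x,y)$ be an independent test example, and put $\pi=1-p_V(y\mid x)$. Call the example *vulnerable* if $\phi_J(x)\ne y$ for some $J$ with $|J\triangle V|\le1$. By (4), this requires
$$
\max_{y'\ne y}\frac{p_V(y'\mid x)}{E_{x,y'}}\ge\frac{1-\pi-2\gamma}{E_{x,y}} .
$$
The exponential variables are independent of the data, the regions, and the default labels. If $\pi<1-2\gamma$, the display says that an exponential clock of rate $\pi$ rings before an independent clock of rate $1-\pi-2\gamma$. This has probability $\pi/(1-2\gamma)$. If $\pi\ge1-2\gamma$, that ratio is at least one. Therefore,
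$$
\Pr[\mathcal E,\ (x,y)\text{ is vulnerable}]\le(1+4\gamma)\,\mathbb E[\pi\mathbf 1_{\mathcal E}].
$$

Condition on the test example and on a training sample with distinct inputs. The indices of the examples in $V$ then form a $\theta$-subset of $\{1,\dots,n\}$. Given $|V|\ge m$, a random $m$-tuple from $V$ is thus uniform over all $m$-tuples of distinct indices. Every fixed tuple of distinct indices yields $m$ independent examples from $\tau$. Since losses are nonnegative, we may drop the indicators to conclude that $\mathbb E[\pi\mathbf 1_{\mathcal E}]\le L_m(A,\tau)$.

*Combining the terms.* On $\mathcal E$, a minimizer can err only in three places:

- on vulnerable examples, which were bounded above;
- outside the main region, which has expected mass at most $4\theta=6K/n$;
- on its at most $n$ corrected inputs, which have mass at most $\sqrt{n\rho(\tau)}$ by the Cauchy–Schwarz inequality.

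These bounds hold for all minimizers simultaneously. Add $\Pr[\mathcal E^c]$, and note that $n^2\rho(\tau)/2+\sqrt{n\rho(\tau)}\le2n\sqrt{\rho(\tau)}$ whenever $n\sqrt{\rho(\tau)}\le1$. In the remaining case, the claim is trivial. ∎

*Proof of Corollary 1.* Apply Theorem 1 to the base learner that the meta learner outputs, with $K=\lceil\sqrt{Lmn}+4m+18\log n\rceil$. Average over that output and the new task, and use $\mathbb E\sqrt{\rho(\tau)}\le\sqrt\rho$. We have $4mL/K\le4\sqrt{Lm/n}$ and $3e^{-K/18}\le3/n$. Finally, $6K/n\le6\sqrt{Lm/n}+C(m+\log n)/n$. ∎

### A.3 Proofs for Section 3.2

*Proof of Theorem 2.* Put $\delta=(d/n)^{1/3}$. We may assume that $\delta$ is below a small absolute constant, since the bound is otherwise trivial. Note that $\delta\ge n^{-1/3}$, so $n$ is large and $\delta^2n\ge n^{1/3}$. Take
$$
\theta=\delta,\qquad K=\lceil\delta^2n\rceil,\qquad c=\lceil16/\delta\rceil,\qquad B=4c,\qquad p=\theta/B,
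$$
$$
t=\lceil 8d/p+4(n/B)\log n+4\delta n\rceil .
$$
Then $d/p=O(\delta n)$ and $t=O(\delta n\log n)$.

Let $p_J(y\mid x)$ be the probability that $A$ predicts $y$ at $x$ when trained on a $(1/B)$-subset of $J$. Let $\phi_J(x)$ be a most likely label. For $z=(x,y)$, put $\pi(z)=1-p_V(y\mid x)$. Coupling the random subsets gives $|p_J-p_V|\le|J\triangle V|/B$. Consequently,
$$
\text{if }|J\triangle V|<c\text{ and }\phi_J\text{ errs on }z,\text{ then }\pi(z)>1/4. \tag{5}
$$
Let $P$ be the set of distinct training examples. Their inputs are distinct, so each of $V$ and $V_0$ is a $\theta$-subset of $P$.

*Step 1: conditions (a) and (b).* Condition on a sample with $|P|\ge4\delta n$. Then $\mathbb E|V_0|\ge2K$ and $\mathbb E|V|\le\delta n$. At most $\delta n/8$ examples have multiplicity above $c/2$, so the expected number of them in $V_0$ is at most $K/8$. By Chernoff's bound, the following hold outside an event of probability $3e^{-\Omega(K)}=O(\delta)$:

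- $|V_0|\ge K$;
- $|V|\le2\delta n$;
- at most $K/2$ elements of $V_0$ have multiplicity above $c/2$.

The second property gives $\lceil|V|/c\rceil\le K/8+1\le K/2$. Hence (a) and (b) of Lemma 1 hold.

*Step 2: condition (c).* Keep the sample fixed, and let $Y=\sum_{z\in P\setminus V}\pi(z)$. By (5), $\phi_V$ errs on at most $4Y$ distinct training examples in the main region.

Assign each element of $V$ independently and uniformly to one of $B$ sets $T_1,\dots,T_B$. Let $X_b\in[0,n]$ be the number of mistakes of $A(T_b)$ on $P\setminus(T_1\cup\dots\cup T_b)$. Given $V$, each $T_b$ is a $(1/B)$-subset of $V$, so
$$
BY\le\mathbb E\Big[\sum_bX_b\,\Big|\,V\Big].
$$
Given only $T_1,\dots,T_{b-1}$, the set $T_b$ is a $p'$-subset of the remaining examples of $P$, where $p'=p/(1-(b-1)p)\ge p$. By Lemma 2, the conditional mean of $X_b$ is at most $d/p$. Jensen's inequality and the bound $e^x\le1+2x$ on $[0,1]$ now give
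$$
\mathbb E\,e^{BY/n}\le\mathbb E\,e^{\sum_bX_b/n}\le e^{2Bd/(pn)} .
$$
By Markov's inequality, $Y\le2d/p+(n/B)\log n$ with probability at least $1-1/n$. In that case $4Y\le t$, and (c) holds.

*Step 3: errors on observed examples.* With probability at least $1-1/n$,
$$
nD_\tau(z)\le2w(z)+16\log n\qquad\text{for all }z. \tag{6}
$$
Indeed, at most $n$ examples have $nD_\tau(z)>16\log n$. For each of them, Chernoff's bound gives $\Pr[w(z)<nD_\tau(z)/2]\le n^{-2}$.

Discard all the failure events so far, which have total probability $O(\delta)$. Some member of $\mathcal G$ now makes no training mistakes in the main region. If $|P|\ge4\delta n$, this follows from Lemma 1. Otherwise $|P|\le t$, and we can take $J=J_0=\emptyset$ and correct $\phi_\emptyset$ on the sample.

Hence, every minimizer makes at most $N$ training mistakes, where $N$ counts the sample points outside the main region and $\mathbb EN\le4\delta n$. By (6), the observed examples on which it errs have mass at most $(2+16\log n)N/n$. The expectation of this quantity is $O(\delta\log n)$.

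*Step 4: errors on unobserved examples.* Let $z_{n+1}$ be a test example. If $|P|<4\delta n$, we count all unobserved examples as errors. Exchangeability of the $n+1$ examples gives
$$
\Pr[z_{n+1}\notin P,\ |P|<4\delta n]\le\frac{4\delta n+1}{n+1}=O(\delta).
$$

If $|P|\ge4\delta n$, Lemma 1 and (5) show that an unobserved error $z$ of a minimizer is of one of three kinds:

- It lies outside the main region. The expected mass is at most $4\delta$.
- It lies at a corrected input. By (6), the mass is at most $16t\log n/n=O(\delta\log^2n)$.
- It satisfies $\pi(z)>1/4$.

For the last kind, note that a $(1/B)$-subset of $V$ is a $p$-subset of $P$. Let $P^+=P\cup\{z_{n+1}\}$ and let $T$ be a $p$-subset of $P^+$. By exchangeability and Lemma 2,
$$
\mathbb E\big[\pi(z_{n+1})\mathbf 1\{z_{n+1}\notin P\}\big]
\le\frac1{n+1}\,\mathbb E\sum_{z\in P^+}\Pr\big[A(T\setminus\{z\})\text{ errs on }z\mid P^+\big]
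\le\frac{d}{p(n+1)}=O(\delta).
$$
Markov's inequality bounds the expected mass of the third kind by $O(\delta)$. All bounds hold for all minimizers simultaneously, and their sum is $O(\delta\log^2n)$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.* For (i), fix the internal randomness of $A$ so that its loss does not increase. Let $\mathcal G$ be the set of its at most $(2|\mathcal X|)^m$ possible outputs. The approximation error is at most $L_m(A)$. The second term is the expected maximum of $|\mathcal G|$ centered Gaussians of variance $1/n$, which is at most $\sqrt{2\log|\mathcal G|/n}$.

*The environment for (ii).* An input is a tuple $(a,b,j,\sigma)\in\mathbb F_q^2\times\{1,\dots,k\}\times\{\pm1\}$. For a polynomial $f$ over $\mathbb F_q$ of degree at most $m$, let $v(f)\in\{\pm1\}^k$ list the bits of its $m$ nonconstant coefficients. The environment draws each of the following with probability $1/2$.

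- A *curve task* is indexed by a uniform $f$. Its input is $(a,f(a),j,\sigma)$ with $(a,j,\sigma)$ uniform, and its label is $\sigma v_j(f)$.
- A *point task* is indexed by a uniform pair $(a,b)$. Its input is $(a,b,j,\sigma)$ with $(j,\sigma)$ uniform, and its label is $+1$.

Clearly $\rho\le1/(2k)$. The learner inspects the first coordinates of the $m$ training inputs and the test input. If they are distinct, it interpolates $f$ and predicts $\sigma v_j(f)$. Otherwise, it predicts $+1$. It never errs on point tasks. On curve tasks, it errs with probability at most $\binom{m+1}2/q\le m^2/q$.

For each $a$, the map $f\mapsto(f(a),v(f))$ is a bijection onto $\mathbb F_q\times\{\pm1\}^k$. Hence, drawing $(a,f)$ uniformly is the same as drawing $(a,b,v)$ uniformly and letting $f$ be the polynomial with $f(a)=b$ and $v(f)=v$. We use this identification below.

*The lower bound.* Passing to the closure of $\mathcal G$ does not change $\mathsf G_n$. We may therefore choose a best predictor $g_f\in\mathcal G$ for each curve task. Let $\alpha=\mathbb E_fL_f(g_f)$, so that the approximation error is at least $\alpha/2$. Write $g_f(a,b,j,\sigma)=\sigma o_j+e_j$, where $o_j$ and $e_j$ are functions of $(a,b,v)$. By the identification above,
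$$
\frac1k\sum_j\mathbb E[v_jo_j]=1-2\alpha .
$$

Consider a random point task $(a,b)$ with inputs $(a,b,j_i,\sigma_i)$, and put $\xi_i'=\sigma_i\xi_i$. The variables $j_i$, $\xi_i'$, and $\sigma_i$ are all independent. Let $U_j=\sum_{i:j_i=j}\xi'_i$. Choose $v_j=\operatorname{sign}(U_j)$, with an independent fair sign when the sum is empty. Then $v$ is uniform and independent of $(a,b,(|U_j|)_j,(\sigma_i)_i)$. For the corresponding $f$,
$$
\sum_i\xi_i\,g_f(x_i)=\sum_j|U_j|\,v_jo_j+\sum_i\sigma_i\xi_i'e_{j_i}.
$$
The last sum has mean zero, because the $\sigma_i$ are independent of everything else in it. The first sum has mean $k(1-2\alpha)\,\mathbb E|U_1|$.

The number $N_1$ of terms in $U_1$ is binomial with mean $\mu=n/k$. By Hölder's inequality,
$$
\mathbb E|U_1|=\sqrt{2/\pi}\;\mathbb E\sqrt{N_1}\ge\sqrt{2/\pi}\,\frac{(\mathbb EN_1)^{3/2}}{(\mathbb EN_1^2)^{1/2}}\ge\sqrt{2/\pi}\,\frac{\mu}{\sqrt{1+\mu}} .
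$$
Put $\zeta=\sqrt{2/\pi}\sqrt{k/(k+n)}\le1$. Gaussian complexities are nonnegative, and point tasks have probability $1/2$. Therefore,
$$
\mathsf G_n(\mathcal G)\ge\frac\alpha2+\frac\zeta2\max\{1-2\alpha,0\}\ge\frac\zeta4\ge\frac16\sqrt{\frac k{k+n}} .\qquad∎
$$

*Proof of Corollary 3.* Use the environment above with $m=1$ and $s=n^4$. Theorem 4 gives the lower bound. Theorem 1 with $K=\lceil4+18\log n\rceil$, followed by averaging, gives a fixed space with $R_n(\mathcal G)\le C\log n/n$.

Consider any ERM rule over $\mathcal G$. Its losses satisfy
$$
\widehat L\le\mathbb E_\tau\inf_{g\in\mathcal G}L_\tau(g)\le L\le R_n(\mathcal G).
$$
Given $Z$, the information between $\lambda_j$ and $S_j$ is the Jensen–Shannon divergence between the two conditional laws of $\lambda_j$. It is at most $\log2$ times their total variation distance [25]. That distance is at most $2\Pr[\lambda_j\ne(0,0)\mid Z]$. Averaging gives $I\le2\log2\,(\widehat L+L)\le3L$. The right-hand side of (1) is therefore at most $15R_n(\mathcal G)$. ∎

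### A.5 Proofs for Section 3.3

*Proof of Theorem 3.* We give one environment with $R_n(\mathcal G)\ge\log n/(32n)$ for all $\mathcal G$, and another with $R_n(\mathcal G)\ge m/(20n)$ for all $\mathcal G$. The larger of these two bounds is at least $(m+\log n)/(60n)$.

**The logarithmic term.** Use the environment of Section A.4, with $s$ so large that $k\ge4n^3$ and both $\rho$ and $L_m(A)$ are at most $\eta$. Fix $\mathcal G\subseteq\{\pm1\}^{\mathcal X}$ and write $R=R_n(\mathcal G)$. Define $g_f$ and $\alpha$ as before. Then $\alpha\le2R$, and the average of $R_n(\mathcal G,\tau)$ over point tasks is also at most $2R$.

Draw $(a,b,v)$ uniformly, with corresponding polynomial $f$. Let $\epsilon$ be the fraction of pairs $(j,\sigma)$ for which $g_f(a,b,j,\sigma)\ne\sigma v_j$, so that $\mathbb E\epsilon=\alpha$. Form a sample with inputs $(a,b,j_i,v_{j_i})$ and labels $+1$, where the $j_i$ are independent and uniform. When the $j_i$ are distinct, the signs $v_{j_i}$ are independent and fair. Given $(a,b)$, this sample is thus within total variation distance $n^2/k$ of a true sample from the point task.

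Given $(a,b,v)$ with $\epsilon\le1/2$, the predictor $g_f$ makes no mistakes on this sample with probability at least $(1-2\epsilon)^n$. It is then a minimizer, and its loss on the point task is at least $1/2-\epsilon$. By Jensen's inequality,
$$
2R\ge\tfrac12\,\mathbb E\max\{1-2\epsilon,0\}^{n+1}-\frac{n^2}{k}\ge\tfrac12\max\{1-4R,0\}^{n+1}-\frac1{4n}.
$$
If $R\le\log n/(32n)$, then $(1-4R)^{n+1}\ge e^{-16nR}\ge n^{-1/2}$. The display then gives $R\ge1/(8\sqrt n)>\log n/(32n)$, a contradiction.

**The linear term.** Fix $\Gamma=25\cdot2^n$ and an integer $\nu\ge\max\{100n^3,m^2/\eta\}$. Let $\mathcal X=\{1,\dots,M\}\times\{\pm1\}^\Gamma$, and call the first coordinate a *vertex*. Asymptotic notation below refers to $M\to\infty$ and is uniform in $\mathcal G$.

*The environment.* Under a reference law $Q$, draw the following independently and uniformly:

- a color $\kappa\in\{1,\dots,\Gamma\}$;
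- a tuple of distinct vertices $u_1,\dots,u_\nu$;
- vectors $\omega^1,\dots,\omega^{n+1}\in\{\pm1\}^\Gamma$.

Put $z_i=((u_i,\omega^i),\omega^i_\kappa)$ for $i\le n+1$. Let $\chi$ assign one of the $\Gamma$ colors to each set of $m+1$ vertices. Let $F_\chi$ be the event that all such subsets of $\{u_1,\dots,u_\nu\}$ have color $\kappa$, and let $Q_\chi=Q(\,\cdot\mid F_\chi)$.

A task is a draw of $(\kappa,u_1,\dots,u_\nu)$ from $Q_\chi$. Its inputs $(u,\omega)$ are uniform on $\{u_1,\dots,u_\nu\}\times\{\pm1\}^\Gamma$, and its label is $\omega_\kappa$. Thus $\rho\le1/\nu\le\eta$. When the $m$ training vertices and the test vertex are distinct, $\chi$ reveals $\kappa$. This gives an $m$-shot learner with loss at most $m^2/\nu\le\eta$.

Conditionally on having distinct vertices, $n+1$ examples from a random task are distributed as $(z_1,\dots,z_{n+1})$ under $Q_\chi$. The two laws therefore differ by at most $n^2/\nu$ in total variation. Both are exchangeable.

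*Choosing $\chi$.* Under $Q$, given $z_1,\dots,z_n$, the color is uniform on the set $T$ of coordinates that agree with the labels. The inputs split the coordinates into at most $2^n$ classes, so $\mathbb E[1/|T|]\le2^n/\Gamma=1/25$. Given also the test input, the conditional mean of the test label has second moment $\mathbb E[1/|T|]$. Hence, every learner errs on $z_{n+1}$ with $Q$-probability at least $1/2-1/10=0.4$.

A *list rule* is specified by a list of at most $M^{m/2}$ predictors. It outputs the first one among those with the fewest training mistakes. There are $\exp(O(M^{1+m/2}))$ list rules.

Draw $\chi$ uniformly, and put $\beta=\Gamma^{-\binom\nu{m+1}}$. For any fixed event $F$, the quantity $Q(F\cap F_\chi)$ has mean $\beta Q(F)$. Changing one color changes it by at most $\binom\nu{m+1}/\binom M{m+1}$. By McDiarmid's inequality, it deviates from its mean by more than $\beta/100$ with probability $\exp(-\Omega(M^{m+1}))$. Take a union bound over the sure event and the error events of all list rules. For large $M$, we obtain a coloring $\chi$ such that
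$$
Q(F_\chi)\ge\beta/2,\quad\text{and every list rule errs on }z_{n+1}\text{ with }Q_\chi\text{-probability at least }1/3. \tag{7}
$$
Fix this coloring and work under $Q_\chi$.

*A good space yields a good list rule.* Order the members of $\mathcal G$, and let $W(\cdot)$ return the first minimizer on a sample. Write $\mathbf z=(z_1,\dots,z_{n+1})$, and let $\mathbf z_{-i}$ omit $z_i$. Put $W^+=W(\mathbf z)$. Let $\epsilon$ be the probability that $W(\mathbf z_{-i})$ errs on $z_i$, which does not depend on $i$.

If $W(\mathbf z_{-i})$ is correct on $z_i$, it remains the first minimizer when $z_i$ is added. Thus, given $\mathbf z_{-i}$, we can describe $W^+$ by one bit that records whether an error occurred, followed by $z_i$ if it did. In terms of Shannon entropy,
$$
H(W^+\mid\mathbf z_{-i})\le\epsilon\log M+O(1).
$$
By (7), each value of $\mathbf z$ has probability $O(M^{-(n+1)})$. Each $z_i$ takes $O(M)$ values. Hence $H(\mathbf z)=(n+1)\log M+O(1)$ and $H(z_i\mid\mathbf z_{-i})\ge\log M-O(1)$. Since $W^+$ is a function of $\mathbf z$ and conditioning reduces entropy,
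$$
\begin{aligned}
H(W^+)&=H(\mathbf z)-H(\mathbf z\mid W^+)\le H(\mathbf z)-\sum_iH(z_i\mid\mathbf z_{-i},W^+)\\
&=H(\mathbf z)-\sum_iH(z_i\mid\mathbf z_{-i})+\sum_iH(W^+\mid\mathbf z_{-i})\le(n+1)\,\epsilon\log M+O(1).
\end{aligned}
$$

List the values of $W^+$ that have probability at least $M^{-m/2}$, in the order inherited from $\mathcal G$. There are at most $M^{m/2}$ of them. By Markov's inequality, $W^+$ falls outside the list with probability at most
$$
\frac{H(W^+)}{(m/2)\log M}\le\frac{2(n+1)\epsilon}{m}+o(1).
$$
If $W(z_1,\dots,z_n)$ is correct on $z_{n+1}$ and $W^+$ is in the list, then the list rule outputs $W^+$ and is also correct. By (7),
$$
\frac13\le\epsilon+\frac{2(n+1)\epsilon}{m}+o(1)\le\frac{5n\epsilon}{m}+o(1).
$$
If the list is empty, the same inequality follows directly from the preceding display. We conclude that, for large $M$ and all $\mathcal G$,
$$
R_n(\mathcal G)\ge\epsilon-\frac{n^2}{\nu}\ge\frac m{15n}-\frac1{100n}-o(1)\ge\frac m{20n}.\qquad∎
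$$
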